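# FORGETTING WITHOUT SHRINKING: UNIT-WEIGHT PERCEPTRONS ON A BUDGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest way to hold a kernel Perceptron to a budget of $B$ examples is to discard one example at each overflow and change nothing else. The Forgetron obtains its mistake bound by also shrinking the weights. We ask whether a deterministic algorithm needs this extra step, and show that the answer depends on what the removal rule may observe. If the order of removals is fixed in advance, then for every budget and every order the algorithm can be made to err forever, while a competitor of *constant* norm suffers finite total loss. For the Remove-Oldest Perceptron, norm $2.4$ suffices. In contrast, we give a deterministic rule, based on margins and ages, that has a relative mistake bound against every competitor of norm below $\sqrt{B+1}$. This range is the largest possible, even with arbitrary weights. The rule keeps all weights at $\pm1$ and uses $O(B)$ kernel evaluations per round.

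**Key words.** online classification, kernel methods, budget Perceptron, derandomization, lower bounds

**AMS subject classifications.** 68T05, 68Q32

## 1. Introduction

The kernel Perceptron stores each example on which it errs, so on noisy data its memory and prediction time grow without limit. A budget algorithm caps the number of stored, or *active*, examples at $B$. The earliest such algorithms, of Crammer, Kandola, and Singer [4] and of Weston, Bordes, and Bottou [11], discard one example when a new one does not fit and leave the other weights at $\pm1$. We call algorithms of this form *removal-only*. Neither of these two came with a mistake bound under a fixed budget.

Dekel, Shalev-Shwartz, and Singer [5] considered a third removal-only algorithm, the Remove-Oldest Perceptron, and left open whether it has a mistake bound. By adding a step that shrinks all weights they obtained the Forgetron, which competes with hypotheses of norm up to $\frac14\sqrt{(B+1)/\log(B+1)}$. They also showed that norm $\sqrt{B+1}$ is out of reach. Cavallanti, Cesa-Bianchi, and Gentile [3] proved that removing a random example competes, in expectation, with norms of order $\sqrt B$. Random removal shrinks the hypothesis on average, and Sutskever [10] analyzed both algorithms as forms of regularization. More recently, the deterministic Ahpatron of Liao et al. [6] reached norm $\sqrt B/4$ in the worst case. It discards half of the active set at once, then projects and rescales.

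All of these guarantees rely on changing the weights or on tossing coins. In this paper we ask whether the choice of the discarded example can do the work alone. We give two complementary answers.

First, no removal order that is fixed in advance works. There is an absolute constant $U_0$ such that every such order, under every budget, fails against a competitor of norm $U_0$. In particular, the bound missing from [5] for the Remove-Oldest Perceptron does not exist.

Second, a deterministic rule that examines the active examples works all the way up to the barrier $\sqrt{B+1}$. We know of no earlier mistake bound for a deterministic removal-only algorithm. At norm $\frac14\sqrt{B+1}$ our bound multiplies the competitor's loss by $3.75$. The factor is $4$ for the Ahpatron at norm $\frac14\sqrt B$, and $4$ for the Forgetron on its smaller ball.

Our rule derandomizes the algorithm of [3] by the method of conditional expectations [1]. The obstacle is that the usual potential, the distance to the competitor, is unknown to the learner, and quantities involving discarded examples cannot be computed. We instead steer the active set so that it periodically contains a witness that *every* short competitor has recently suffered loss.

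We fix notation in Sec. 2. In Sec. 3 we show that two known removal rules fail, and in Sec. 4 we extend the failure to all fixed orders. We present our algorithm in Sec. 5, remove its parameters in Sec. 6, and close with a discussion in Sec. 7.

## 2. Problem Setting

Let $K$ be a kernel with $K(\mathbf x,\mathbf x)\le1$ and let $\mathcal H_K$ be its reproducing kernel Hilbert space. We represent the example $(\mathbf x_t,y_t)$ by $z_t=y_tK(\mathbf x_t,\cdot)$. Then $\|z_t\|\le 1$, and the margin of a hypothesis $f$ on this example is $\langle f,z_t\rangle$. A competitor $g\in\mathcal H_K$ suffers the hinge loss $\ell^\star_t=\max\{0,1-\langle g,z_t\rangle\}$, and $L$ denotes its total loss. For a set $S$ of rounds we write $f_S=\sum_{i\in S}z_i$. Throughout, $B\ge1$ and $n=B+1$.

A removal-only algorithm predicts with $f_{I_t}$, where $I_t$ is the active set and $I_1=\emptyset$. As in [5], round $t$ counts as a mistake when $\langle f_{I_t},z_t\rangle\le0$. Other rounds leave the algorithm unchanged and can only increase $L$. We therefore delete them and number the mistakes $1,\dots,M$. The update is

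$$I'_t=I_t\cup\{t\},\qquad I_{t+1}=\begin{cases}I'_t&\text{if }t\le B,\\ I'_t\setminus\{r_t\}&\text{if }t>B,\end{cases}\tag{2.1}$$

and the only freedom is the choice of $r_t\in I'_t$. In particular, the algorithm may not empty its memory and restart. That operation is shrinking by a factor of zero, and with it a mistake bound is easy to obtain.

As in Novikoff's argument [9], the Cauchy–Schwarz inequality gives, for every set $S$,

$$\sum_{i\in S}\ell^\star_i\ \ge\ |S|-\|g\|\,\|f_S\|.\tag{2.2}$$

If $M\le B$, the algorithm coincides with the Perceptron, and the standard bound [5, Thm. 2.1] reads

$$M\le\|g\|^2+2L.\tag{2.3}$$

*On what can be hoped for.* We recall the example of [5]. Among $n$ orthonormal vectors $\mathbf e_1,\dots,\mathbf e_n$, one is always inactive, and presenting it forces a mistake whatever the weights are. For $0\le u\le1$, the competitor $(u/\sqrt n)\sum_i\mathbf e_i$ has norm $u\sqrt n$ and loses $1-u$ per round. Hence no deterministic mistake bound holds at norm $\sqrt n$, and at norm $u\sqrt n$ the coefficient of $L$ must be at least $1/(1-u)$.

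## 3. Removal by Age or by Margin

A *schedule* is an infinite sequence $(r_t)_{t>B}$, consistent with Eq. (2.1), that is fixed before the examples are seen. It is *fair* if every index is eventually removed. An *assignment* is a sequence $v=(v_t)$ of vectors in a Hilbert space. Its margins under the schedule are

$$\mu_v(t)=\Big\langle v_t,\ \sum_{i\in I_t}v_i\Big\rangle .$$

To *combine* assignments is to take their orthogonal direct sum, which adds their margins.

A schedule *fails at norm $U$* if there are an assignment $z$ in the unit ball and a vector $g$ with $\|g\|\le U$ such that $\mu_z(t)\le0$ for all $t$, and $\langle g,z_t\rangle\ge1$ for all but finitely many $t$. With the linear kernel and the examples $(z_t,+1)$, the algorithm then errs on every round while $L$ stays bounded. This excludes any bound on $M$ in terms of $L$, $\|g\|$, and $B$.

We will use one assignment repeatedly. Take $B+1$ unit vectors with pairwise inner products $-1/B$, and let $\zeta_t$ be one of them that differs from $\zeta_i$ for all $i\in I_t$. This *simplex assignment* has margin $-|I_t|/B$, which is $-1$ for $t>B$. The next lemma shows that margins of order $-B$ imply failure at constant norm.

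**Lemma 3.1.** *Suppose that a fair schedule admits an assignment $v$ in the unit ball with $\mu_v(t)\le-\epsilon B$ for all but finitely many $t$, where $\epsilon>0$. Then it fails at every norm $U>\sqrt{1+1/\epsilon}$.*

*Proof.* Let $\gamma=1/U$. Since $\gamma^2/\epsilon<1-\gamma^2$, there are $\alpha,\beta>0$ with $\alpha^2+\beta^2+\gamma^2=1$ and $\theta=\alpha^2\epsilon-\gamma^2>0$. Necessarily $\epsilon\le1$, so $\theta<1$. Put $w_t=0$ for $t\le B$ and $w_t=\gamma\oplus\alpha v_t$ for $t>B$. By fairness, there is $t_0$ such that $\mu_w(t)\le-\theta B$ for $t\ge t_0$.

To repair the early rounds, we start at a small scale and grow slowly. Using fairness again, choose $t_0<t_1<\cdots$ so that $I_{t_{j+1}}$ has no element below $t_j$. Set $\xi_t=\beta/\sqrt B$ for $t<t_0$, and

$$\xi_t=\min\{1,\ (1-\theta)^{-j}\beta/\sqrt B\}\qquad\text{for } t_j\le t<t_{j+1}.$$

Then $(1-\theta)\xi_t\le\xi_i\le\xi_t$ whenever $i\in I_t$. For $t\ge t_0$, the margin of the assignment $(\xi_tw_t)$ is therefore at most $\xi_t^2(\mu_w(t)+\theta B)\le0$. For $t<t_0$ it is at most $\beta^2$, and for $t\le B$ it is zero.

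It follows that $z_t=\xi_tw_t\oplus\beta\zeta_t$ lies in the unit ball and has non-positive margin on every round. The first coordinate of $z_t$ eventually equals $\gamma$, so we take $g$ to be $U$ times the first unit vector. □

**Corollary 3.2.** *For every $B$, the Remove-Oldest Perceptron fails at norm $2.4$.*

*Proof.* Let $\phi=3\pi/(2B+1)$ and $v_t=(\cos t\phi,\sin t\phi)$. For $t>B$,

$$\mu_v(t)=\sum_{k=1}^B\cos k\phi=-\frac1{2\sin(\phi/2)}-\frac12\le-\frac{2B}{3\pi}.$$

Apply Lemma 3.1, noting that $1+3\pi/2<2.4^2$. □

The margin rule of [4] fares no better. It removes an example that maximizes $\langle f-z_i,z_i\rangle$, where $f$ is the current hypothesis. Suppose that $3$ divides $B$. Present the scalars $-1,\frac12,\frac12$ a total of $B/3$ times, and then present $\frac12$ forever. The first $B$ rounds are mistakes and end with $f=0$. From then on the rule removes a copy of $\frac12$, whether it is evaluated before or after the insertion. The hypothesis stays at zero, although $g=2$ suffers no further loss.

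## 4. Removal by an Arbitrary Schedule

Corollary 3.2 exploits the fact that all examples live equally long. A general schedule may mix lifetimes on any number of scales, and may change them over time. We now show that this freedom does not help.

**Theorem 4.1.** *There is an absolute constant $U_0$ such that, for every budget $B$, every schedule fails at norm $U_0$.*

We will construct the assignment required by Lemma 3.1. It helps to view a positive margin as a debt, which another component of the assignment must pay with a negative margin. We use two sources of negative margin. If many long-lived examples arrive sparsely, we align them and let the other examples point against their sum. If instead examples arrive in groups that each outlast the arrival of the next, we gain from the fact that old groups must eventually leave.

Until the proof of the theorem, fix a fair schedule and let

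$$\delta=10^{-6},\qquad s=\lfloor\delta^2B/600\rfloor,\qquad h=\lfloor B/2\rfloor.$$

Assume that $s\ge1$. Then $B/s\le1200/\delta^2$ and $h-2s\ge B/3$. We call an assignment *bounded* if its norms are at most an absolute constant.

Let $\tau_1=B+1$, and let $\tau_{k+1}$ be the first $t>\tau_k$ with $|I_t\setminus I_{\tau_k}|=h$. This count is non-decreasing in $t$, moves in unit steps, and by fairness reaches $B$. *Epoch $k$* consists of the rounds $\tau_k\le t<\tau_{k+1}$. An index *spans* epoch $k$ if it belongs to $I_{\tau_k}\cap I_{\tau_{k+1}}$. Exactly $B-h\ge B/2$ indices do so.

Let $X_k$ consist of the $s$ indices of epoch $k$ that are removed last. Since $s\le h$, we have $X_k\subseteq I_{\tau_{k+1}}$. In particular, each member of $X_k$ is active when the later members arrive. An index that lies in no $X_k$ is *ordinary*. Our first lemma moves debt from $X_k$ to ordinary rounds.

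**Lemma 4.2.** *Let $k\ge2$, let $\tau$ be a round of epoch $k$, and let $d>0$. There is a scalar assignment, with absolute values at most $\sqrt{d/s}$, whose margin is*

- *at most $-d$ on the rounds $t\le\tau$ of $X_k$,*
- *at most $36ds/B$ on the ordinary rounds $t\le\tau$ of epochs $k-1$ and $k$.*

*The assignment vanishes on all other rounds.*

*Proof.* Let $b=\sqrt{d/s}$ and $c=6bs/B\le b$. Assign $-b$ to rounds of the first kind and $c$ to rounds of the second kind. If $t$ is of the first kind, then $I_t$ contains at least $h$ indices from epochs $k-1$ and $k$, and at least $h-2s\ge B/3$ of these are ordinary. The sum over $I_t$ is thus at least $cB/3-bs=bs$, and the margin is at most $-b^2s=-d$. A round of the second kind has margin at most $c^2B=36ds/B$. □

Call epoch $l$ *bridged* if, for some $k<l$, all members of $X_k$ span it. Otherwise call it *open*. Epoch 1 is open. A *segment* consists of an open epoch and the run of bridged epochs that follows it, which may be empty or infinite.

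A *carrier* is a member of some $X_k$ that spans the first open epoch after $k$. Let $m_t$ be the number of carriers in $I_t$. A carrier $t$ is *light* if $m_t<2\delta B$, and *heavy* otherwise. We need two facts.

**(A)** *Each segment contains at most $3\delta B$ light carriers.* The carriers of a segment remain active until it ends, so the $j$th of them has $m_t\ge j-1$.

**(B)** *For all but finitely many open epochs $l$, we have $m_t\ge B/3$ throughout epochs $l-1$ and $l$.* For large $l$, fairness implies that every index $i$ spanning $l$ comes from some epoch $k<l$. If $i\notin X_k$, then all of $X_k$ outlives $i$ and spans $l$, which is impossible since $l$ is open. Hence $i$ is a carrier. There are at least $B/2$ such indices, and at most $s$ of them come from epoch $l-1$. The others are active throughout both epochs.

The carriers provide our first source of negative margin.

**Lemma 4.3.** *There is a bounded assignment whose margin on a round $t\ge\tau_2$ is at most $2\delta B$ if $t$ is a light carrier, at most $-\delta m_t/8$ if $t$ is a non-carrier with $m_t\ge\delta B$, and at most $0$ otherwise.*

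*Proof.* Assign $1$ to carriers, $-\delta/2$ to non-carriers with $m_t\ge\delta B$, and $0$ to the rest. The sum over $I_t$ lies between $m_t-\delta B/2$ and $m_t$. The three kinds of rounds therefore have margins at most $m_t$, $-\delta m_t/4$, and $0$.

For each epoch $k\ge2$ that contains a heavy carrier, let $\tau$ be the last one, and combine with the assignment of Lemma 4.2 for $d=B$. Heavy carriers now have non-positive margin. Each ordinary round $t$ charged by this step satisfies $m_t\ge m_\tau-2s\ge\delta B$, because the carriers of $I_\tau$ that precede epoch $k-1$ also belong to $I_t$. Such a round is charged at most twice, for a total of at most $72s\le\delta^2B/8\le\delta m_t/8$. □

The second source takes care of the bridged epochs and the light carriers in them. It leaves a small debt at the start of each segment.

**Lemma 4.4.** *Let $N=\lceil2B/s\rceil+1$ and $\epsilon=\delta^2/(32N^3)$. Put $d_t=\epsilon B+2\delta B$ if $t$ is a light carrier, and $d_t=\epsilon B$ otherwise. There is a bounded assignment whose margin is at most $-d_t$ on every round $t$ of a bridged epoch, at most $231\delta^2B^2/s$ on $X_l$ for every open epoch $l$, and zero elsewhere.*

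*Proof.* Note that $N$ and $1/\epsilon$ are bounded by absolute constants. We treat each segment in its own orthogonal subspace.

Let $\omega_k$ be the first round on which a member of $X_k$ is removed, so that $\omega_k\ge\tau_{k+1}$. For $k<l$, all of $X_k$ spans epoch $l$ exactly when $\omega_k\ge\tau_{l+1}$. Call $k$ a *record* if $\omega_k>\omega_{k'}$ for all $k'<k$. Every open epoch is a record, and every bridged epoch is spanned by all of $X_k$, where $k$ is the latest earlier record.

Let $Y_1,Y_2,\dots$ be the sets $X_k$ of the records in the segment, in order, and call their union the *backbone*. The set $Y_1$ lies in the open epoch. Let $W_j$ be the set of rounds in those bridged epochs whose latest earlier record is the epoch of $Y_j$. The sets $W_j$ partition the bridged rounds of the segment, and

$$Y_{j+1}\subseteq W_j,\qquad Y_j\subseteq I_t\ \text{ for all }t\in W_j.\tag{4.1}$$

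We combine three assignments.

*Step 1: moving all debts to the backbone.* Let $n_j$ be the number of light carriers in $W_j$, and put $D_j=\epsilon B^2+2\delta Bn_j$. By (A), $\sum_jn_j\le3\delta B$ and $D_j\le7\delta^2B^2$. In a separate coordinate for each $j$, assign $2\sqrt{D_j}/s$ to the members of $Y_j$, and $-d_t/\sqrt{D_j}$ to each $t\in W_j$. These values are bounded, since $D_j\ge\epsilon B^2$.

For $t\in W_j$ we have $\sum_{i\in I_t\cap W_j}d_i\le D_j$. By Eq. (4.1), the sum over $I_t$ in this coordinate is at least $\sqrt{D_j}$, so the margin is at most $-d_t$. On $Y_j$ the margin in this coordinate is at most $4D_j/s$.

*Step 2: gaining on average.* Cut the list $Y_1,Y_2,\dots$ into consecutive blocks of $N$ sets, possibly followed by one shorter block. Consider a full block $Z_1,\dots,Z_N$. For $j<N$, let $\lambda_j$ be the fraction of pairs $(i,t)\in Z_j\times Z_N$ with $i\in I_t$. By Eq. (4.1), $\lambda_{N-1}=1$. The budget gives $s\sum_{j<N}\lambda_j\le B$, so some $\lambda_j$ is at most $\frac12$. Hence there is $j\le N-2$ with $\lambda_{j+1}-\lambda_j\ge1/(2N)$.

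Let $a=\delta B/s$. In a separate coordinate for this block, assign $-a$ to $Z_j$, $a$ to $Z_{j+1}$, and $-a/(2N)$ to $Z_N$. This is a variant of the test vector for a blown-up induced path, familiar from work on the least eigenvalue of a graph [2, 12].

Within $Z_j\cup Z_{j+1}$, each member is active when all later members arrive, and the values sum to zero. The margins there sum to minus half the sum of the squared values, which is negative. The margins on $Z_N$ sum to at most

$$-\frac{a^2s^2}{2N}(\lambda_{j+1}-\lambda_j)+\frac{a^2s^2}{8N^2}\ \le\ -\frac{\delta^2B^2}{8N^2}\ =\ -4N\epsilon B^2.\tag{4.2}$$

Let $\nu_t$ denote the margin of round $t$ in this step. Then $|\nu_t|\le3\delta^2B^2/s$, and at most $3s$ of the $\nu_t$ in a block are nonzero.

The debt of a backbone round $t\in Y_j$ is $c_t=4D_j/s+\nu_t$, and $|c_t|\le31\delta^2B^2/s$. We claim that the debts of any run of consecutive backbone rounds sum to at most

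$$D=50\delta^2B^2.$$

Indeed, the terms $8\delta Bn_j/s$ contribute at most $24\delta^2B^2$ in total. The remaining terms, $4\epsilon B^2/s+\nu_t$, have a non-positive sum over each full block by Eq. (4.2). Over part of a block they sum to at most $10\delta^2B^2$, and a run contains at most two such parts.

*Step 3: turning the average gain into a gain on every round.* List the backbone rounds in order as $t(0),t(1),\dots$. Let $E_i$ be the supremum of the total debt over runs that start at $t(i)$, including the empty run. If the backbone is finite, set $E_i=0$ just past its end. Then $0\le E_i\le D$, and we have Lindley's recursion [7], $E_i=\max\{0,c_{t(i)}+E_{i+1}\}$. Consequently,

$$E_{i+1}-E_i\le-c_{t(i)},\qquad|E_{i+1}-E_i|\le|c_{t(i)}|.\tag{4.3}$$

Take new orthonormal vectors $\mathbf e_1,\mathbf e_2,\dots$. For $i=js+l$ with $j\ge1$ and $0\le l\le s$, define

$$P_i=\sqrt{2D+2E_i}\,\Big(\cos\frac{\pi l}{2s}\,\mathbf e_j+\sin\frac{\pi l}{2s}\,\mathbf e_{j+1}\Big).$$

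The two definitions of $P_i$ agree when $s$ divides $i$. Assign $P_s/s$ to each member of $Y_1$, and $P_{i+1}-P_i$ to $t(i)$ for $i\ge s$. This assignment is bounded, because $\|P_s\|\le2\sqrt D$ and, by Eq. (4.3),

$$\|P_{i+1}-P_i\|\le|c_{t(i)}|/\sqrt{2D}+\pi\sqrt D/s=O(B/s).$$

Let $t(i)\in Y_{j+1}$. Its vector lies in the plane of $\mathbf e_j$ and $\mathbf e_{j+1}$. The only earlier rounds with a component in this plane are those of $Y_j$ and the earlier members of $Y_{j+1}$. All of them are active, and their sum projects to $P_i$. The margin of $t(i)$ in this step is therefore

$$\langle P_{i+1}-P_i,P_i\rangle\le\tfrac12\big(\|P_{i+1}\|^2-\|P_i\|^2\big)=E_{i+1}-E_i\le-c_{t(i)}.$$

This cancels the debt of every backbone round outside $Y_1$, so every bridged round has total margin at most $-d_t$. A member of $Y_1$ has margin at most $4D/s$ in this step, and at most $c_t+4D/s\le231\delta^2B^2/s$ in total. □

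*Proof of Thm. 4.1.* Suppose first that the schedule is fair and $s\ge1$. Combine the assignments of Lemmas 4.3 and 4.4. For each open epoch $l\ge2$, combine further with the assignment of Lemma 4.2, taking $\tau$ to be the last round of the epoch and $d=240\delta^2B^2/s$. Each round takes part in at most two of these additions, so the result is bounded. Apart from finitely many rounds, there are three cases.

- An ordinary round of epoch $l-1$ or $l$, where $l$ is open, receives at most $-\delta B/24$ from Lemma 4.3, by (B). It receives at most $0$ from Lemma 4.4, and at most $2\cdot36\cdot240\,\delta^2B\le\delta B/48$ from the additions. Its total margin is at most $-\delta B/48\le-\epsilon B$.
- A round of $X_l$, where $l$ is open, has total margin at most $2\delta B-9\delta^2B^2/s\le-\epsilon B$.
- Any other round lies in a bridged epoch and is untouched by the additions. Lemmas 4.3 and 4.4 give it total margin at most $-\epsilon B$.

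After scaling into the unit ball, we obtain the hypothesis of Lemma 3.1 with an absolute constant. If $s=0$, then $B<600/\delta^2$, and the simplex assignment satisfies that hypothesis with the constant $\delta^2/600$. This proves the theorem for fair schedules.

For a general schedule, let $Z$ be the set of indices that are never removed, so $|Z|\le B$. Choose $t^*>B$ larger than all of them. If $|Z|=B$, present zero vectors before round $t^*$ and a fixed unit vector from then on. The hypothesis stays at zero, and the schedule fails at norm $1$. Otherwise, the indices of $I_{t^*}\setminus Z$ together with all $t\ge t^*$ form, after renumbering, a fair schedule with budget $B-|Z|$. Use the failing sequence of that schedule on these indices, and the zero vector on all others. □

## 5. A Removal Rule with a Mistake Bound

We now let the rule examine the active examples. By Eq. (2.2), a large set of recent examples with a short sum shows that every short competitor has recently suffered loss. Our rule aims to produce such a set at regular intervals.

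Define the *excess* of a set of rounds by

$$\Delta(S)=\|f_S\|^2-|S|,$$

and let $p=1-1/n$ and $q=1-2/n$. The algorithm works in phases. Each phase has a length $T$ and three non-negative coefficients $a,b,c$. Put $t_0=n$. Phase $j$ makes the removals on rounds $t_{j-1},\dots,t_j-1$, where $t_j=t_{j-1}+T$. During this phase an index is *old* if it is at most $t_{j-1}$, and $S^\circ$ denotes the old members of a set $S$. With $m$ removals left in the phase, the potential of $S$ is

$$\Phi_m(S)=q^m\big(a\,\Delta(S)+b\,\Delta(S^\circ)\big)+c\,p^m\,|S^\circ|,$$

where $q^0=1$. The algorithm removes the example that leaves the smallest potential.

> **Input:** kernel $K$; budget $B$; parameters $(T,a,b,c)$ for each phase
>
> **Initialize:** $I_1=\emptyset$; $t=1$
>
> **For** each example, predict with the sign of $f_{I_t}$. **If** the margin is non-positive:
>
> 1. Give the example the index $t$ and set $I'_t=I_t\cup\{t\}$.
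> 2. **If** $t\le B$, set $I_{t+1}=I'_t$.
> 3. **Else**, with $j$ the current phase, choose $r_t\in I'_t$ to minimize $\Phi_{t_j-t-1}(I'_t\setminus\{r_t\})$, and set $I_{t+1}=I'_t\setminus\{r_t\}$.
> 4. Increase $t$ by one.

*Fig. 5.1. The phased removal algorithm.*

For $r\in S$ we have

$$\Delta(S\setminus\{r\})=\Delta(S)-2\langle f_S,z_r\rangle+\|z_r\|^2+1.\tag{5.1}$$

The rule thus prefers to remove examples of large margin, as in [4], with an adjustment for old ones. To evaluate it, we store $\|z_i\|^2$ and $\langle f_{I_t},z_i\rangle$ for each active $i$, and $\langle f_{I_t^\circ},z_i\rangle$ for each old active $i$. An insertion or removal updates these numbers with $O(B)$ kernel evaluations. When a phase begins, the third number is reset to the second. The algorithm therefore needs $O(B)$ extra scalars and never consults a discarded example.

Given $0<u<1$ and $0<\sigma<1-u$, we use in every phase the parameters

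$$T=\Big\lceil2n\ln\frac1\sigma\Big\rceil,\qquad a=\frac u2+A,\qquad b=\frac u{2\sigma},\qquad c=1+b,\tag{5.2}$$

where $A=q^T(u/2+b)/(1-q^T)$.

**Theorem 5.1.** *With the parameters of Eq. (5.2), for every sequence of examples and every $g$ with $\|g\|\le u\sqrt{B+1}$,*

$$M\le B+\rho L,\qquad\text{where}\qquad\rho=\frac{T/n}{(1+\sigma)(1-\sigma-u)}.$$

*Moreover, if $u=\frac14$, $\sigma=\frac12$, and $B\ge50$, then*

$$M\le\max\{\|g\|^2+2L,\ 3.75\,L\}.$$

We prepare the proof with two lemmas. The first describes how the excess responds to an insertion and to an average removal.

**Lemma 5.2.** *On every round, $\Delta(I'_t)\le\Delta(I_t)$. Also, if $R\subseteq S$ and $|S|=n$, then*

$$\frac1n\sum_{r\in S}\Delta(R\setminus\{r\})\le q\,\Delta(R),\qquad\frac1n\sum_{r\in S}|R\setminus\{r\}|=p\,|R|.$$

*Proof.* The first claim follows from $\langle f_{I_t},z_t\rangle\le0$ and $\|z_t\|\le1$. By Eq. (5.1), the first average equals

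$$\Delta(R)+\frac1n\Big(-2\|f_R\|^2+\sum_{r\in R}\|z_r\|^2+|R|\Big)\le\Delta(R)-\frac2n\Delta(R).$$

The second average is $|R|-|R|/n$. □

Call phase $j$ *complete* if $t_j\le M$. For a complete phase, let $S_j=I'_{t_j}$, let $S_j^\circ$ be the members of $S_j$ that were old during phase $j$, and write

$$\Delta_j=\Delta(S_j),\qquad k_j=|S_j^\circ|,\qquad L_j=\sum_{t_{j-1}<t\le t_j}\ell_t^\star .$$

When $M\ge n$, also let $S_0=\{1,\dots,n\}$, $\Delta_0=\Delta(S_0)$, and $L_0=\sum_{t\le n}\ell^\star_t$. Lemma 5.2 and Eq. (2.2) give

$$\Delta_0\le0,\qquad L_0\ge n-\|g\|\sqrt n.\tag{5.3}$$

**Lemma 5.3.** *For every complete phase $j$, with parameters $(T,a,b,c)$,*

$$a\,\Delta_j+b\,\Delta(S_j^\circ)+c\,k_j\le q^T(a+b)\,\Delta_{j-1}+c\,p^Tn,\tag{5.4}$$

$$L_j\ge n-k_j-\|g\|\big(\|f_{S_j}\|+\|f_{S_j^\circ}\|\big).\tag{5.5}$$

*Proof.* Let $t_{j-1}\le t<t_j$ and $m=t_j-t$. Apply Lemma 5.2 with $S=I'_t$, once for $R=S$ and once for $R=S^\circ$. It shows that the average of $\Phi_{m-1}(I'_t\setminus\{r\})$ over $r\in I'_t$ is at most $\Phi_m(I'_t)$, and the algorithm does at least as well as this average. The next insertion does not increase the excess and does not change the old members. Hence $\Phi_{m-1}(I'_{t+1})\le\Phi_m(I'_t)$. Iterating gives $\Phi_0(S_j)\le\Phi_T(S_{j-1})$, which is Eq. (5.4) because all of $S_{j-1}$ is old.

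For Eq. (5.5), apply Eq. (2.2) to $S_j\setminus S_j^\circ$. This set consists of $n-k_j$ rounds in $(t_{j-1},t_j]$, and its sum is $f_{S_j}-f_{S_j^\circ}$. □

*Proof of Thm. 5.1.* If $M\le B$, the first claim is trivial and the second follows from Eq. (2.3). Assume that $M\ge n$, and let $J$ be the number of complete phases, so that $M\le B+(J+1)T$.

By the inequality of arithmetic and geometric means,

$$u\sqrt n\,\|f_{S_j}\|\le un+\frac u2\Delta_j,\qquad u\sqrt n\,\|f_{S_j^\circ}\|\le u\sigma n+b\big(\Delta(S_j^\circ)+k_j-\sigma^2n\big).$$

Let $G=n(1+\sigma)(1-\sigma-u)$, so that $\rho=T/G$. Substituting into Eq. (5.5) gives

$$L_j\ge G-\Big(\frac u2\Delta_j+b\,\Delta(S_j^\circ)+c\,(k_j-\sigma^2n)\Big).$$

Our parameters satisfy $q^T(a+b)=A$ and $p^T\le\sigma^2$. By Eq. (5.4), the expression in parentheses is therefore at most $A(\Delta_{j-1}-\Delta_j)$. We sum over the complete phases, use $\Delta_0\le0$ and $\Delta_J\ge-n$, and add $L_0\ge n(1-u)=G+n(\sigma^2+u\sigma)$. This yields

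$$L\ge(J+1)G+n(\sigma^2+u\sigma-A),$$

and consequently

$$M\le\rho L+B-\rho n(\sigma^2+u\sigma-A).\tag{5.6}$$

Since $q\le p^2$, we have $q^T\le\sigma^4$. Together with $u<1-\sigma$, this gives

$$A\le\frac{u\sigma^3}{2(1-\sigma)(1+\sigma^2)}\le\sigma^2,$$

which proves the first claim.

For $u=\frac14$ and $\sigma=\frac12$ we get $A\le\frac1{40}$, so $\sigma^2+u\sigma-A\ge0.35$. Also, $\rho=8\lceil n\ln4\rceil/(3n)$ lies between $3.69$ and $3.75$ when $n\ge51$. The last term of Eq. (5.6) then outweighs $B$, and $M\le3.75L$. □

For comparison, the Forgetron guarantees $M\le2\|g\|^2+4L$ on a ball that is smaller by a factor of $\sqrt{\log(B+1)}$ [5]. At norm $\sqrt B/4$, the Ahpatron guarantees $\max\{4L,\ 1.3L+2\|g\|^2\}$ plus a non-positive data-dependent term [6].

The coefficient $\rho$ also approaches $1$ when the budget is generous. For $1/n\le u\le\frac14$, the choice $\sigma=1-\sqrt u$ gives $\rho=1+O(\sqrt u)$. In this regime the Ahpatron, which uses real weights, has the better rate $1+O(u)$.

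## 6. A Parameter-Free Rule

The parameters in Eq. (5.2) depend on a bound on the competitor's norm, and competitors close to the barrier require long phases. We can serve all competitors at once by making long phases rare, in the spirit of the universal restart sequence of Luby, Sinclair, and Zuckerman [8].

Let $Q_j$ be the largest power of two that divides $j$. In phase $j$ we use

$$\sigma_j=4^{-\sqrt{Q_j}},\qquad T=\Big\lceil2n\ln\frac1{\sigma_j}\Big\rceil,\qquad a=1,\qquad b=\frac1{\sigma_j},\qquad c=\frac2{\sigma_j}.\tag{6.1}$$

**Lemma 6.1.** *With these parameters, if $\|g\|\le u\sqrt n$ and $u\ge\frac12$, then every complete phase satisfies $L_j\ge n\big(1-u(1+2\sigma_j)\big)$.*

*Proof.* Write $\sigma=\sigma_j\le\frac14$, and suppose that $\Delta_{j-1}\le n$. Since $p^T\le\sigma^2$ and $q^T\le\sigma^4$, the right-hand side of Eq. (5.4) is at most $(\sigma^4+\sigma^3+2\sigma)n\le3\sigma n$. Therefore

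$$\|f_{S_j}\|^2+\frac{\|f_{S_j^\circ}\|^2+k_j}{\sigma}\le(1+3\sigma)n.$$

In particular $\Delta_j\le n$. As $\Delta_0\le0$, the displayed inequality holds for every complete phase by induction. It implies

$$\sqrt n\big(\|f_{S_j}\|+\|f_{S_j^\circ}\|\big)\le\frac12\Big(n+\|f_{S_j}\|^2+\sigma n+\frac{\|f_{S_j^\circ}\|^2}\sigma\Big)\le(1+2\sigma)n-\frac{k_j}{2\sigma}.$$

Substitute this into Eq. (5.5) and use $u/(2\sigma)\ge1$. □

**Theorem 6.2.** *Run the algorithm of Fig. 5.1 with any budget $B\ge1$ and the parameters of Eq. (6.1). For every sequence of examples, every $\epsilon\in(0,\frac12]$, and every $g$ with $\|g\|\le(1-\epsilon)\sqrt{B+1}$,*

$$M\le\|g\|^2+\frac{14\log_2^2(4/\epsilon)}{\epsilon}\,L .$$

*Proof.* By Eq. (2.3) we may assume that $M\ge n$. Let $J$ be the number of complete phases. Phase $j$ has length at most $4n\sqrt{Q_j}$, and at most $(J+1)/2^i$ of the first $J+1$ phases have $Q_j=2^i$. Hence

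$$M\le n+4n(J+1)\sum_{i\ge0}2^{-i/2}\le14n(J+2).$$

Let $Q$ be the least power of two with $Q\ge\log_4^2(4/\epsilon)$, so that $Q\le\frac12\log_2^2(4/\epsilon)$. If $Q$ divides $j$, then $\sigma_j\le\epsilon/4$, and Lemma 6.1 with $u=1-\epsilon$ gives $L_j\ge\epsilon n/2$. Moreover, $L_0\ge\epsilon n$ by Eq. (5.3). Since all losses are non-negative,

$$L\ge\frac{\epsilon n}2\big(\lfloor J/Q\rfloor+2\big)\ge\frac{\epsilon n(J+2)}{2Q}.$$

The two displays together give $M\le28QL/\epsilon$, which implies the claim. □

By the example in Sec. 2, the range of norms in Thm. 6.2 cannot be enlarged, and the coefficient of $L$ is optimal up to a factor of $O(\log^2(4/\epsilon))$.

## 7. Discussion

We have shown that a deterministic Perceptron on a budget does not need to shrink its weights. Choosing which example to discard is enough to compete with every norm that any deterministic weighting scheme can handle. The choice must, however, depend on the data. With a fixed schedule, additional memory never raises the attainable norm above a constant.

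Thm. 4.1 also clarifies the role of randomness in [3]. Every outcome of the coin tosses is a schedule, and each of these schedules fails at constant norm on some sequence. Random removal succeeds because the sequence cannot anticipate the removals. Replacing the coins with any fixed pseudorandom string destroys the worst-case guarantee.

Our results concern the worst case, and we have not evaluated the new rule empirically. Two quantitative questions remain. The first is the best value of $U_0$. Our proof gives a very large constant, and it would be interesting to know whether any schedule does much better than Remove-Oldest. The second is the exact price of unit weights. We do not know whether a deterministic removal-only rule can achieve a loss coefficient of $O(1/\epsilon)$ near the barrier, or of $1+O(u)$ far from it.

## REFERENCES

[1] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

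[2] I. Balla, L. Hambardzumyan, and I. Tomon, *Factorization norms and an inverse theorem for MaxCut*, arXiv:2506.23989, 2025.

[3] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile, *Tracking the best hyperplane with a simple budget Perceptron*, Machine Learning, 69 (2007), pp. 143–167.

[4] K. Crammer, J. Kandola, and Y. Singer, *Online classification on a budget*, in Advances in Neural Information Processing Systems 16, 2003.

[5] O. Dekel, S. Shalev-Shwartz, and Y. Singer, *The Forgetron: A kernel-based Perceptron on a budget*, SIAM Journal on Computing, 37 (2008), pp. 1342–1372.

[6] Y. Liao, J. Li, S. Liao, Q. Hu, and J. Dang, *Ahpatron: A new budgeted online kernel learning machine with tighter mistake bound*, in Proceedings of the AAAI Conference on Artificial Intelligence, 2024; arXiv:2312.07032.

[7] D. V. Lindley, *The theory of queues with a single server*, Proceedings of the Cambridge Philosophical Society, 48 (1952), pp. 277–289.

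[8] M. Luby, A. Sinclair, and D. Zuckerman, *Optimal speedup of Las Vegas algorithms*, Information Processing Letters, 47 (1993), pp. 173–180.

[9] A. B. J. Novikoff, *On convergence proofs on perceptrons*, in Proceedings of the Symposium on the Mathematical Theory of Automata, vol. 12, 1962, pp. 615–622.

[10] I. Sutskever, *A simpler unified analysis of budget Perceptrons*, in Proceedings of the 26th International Conference on Machine Learning, 2009.

[11] J. Weston, A. Bordes, and L. Bottou, *Online (and offline) on an even tighter budget*, in Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics, 2005, pp. 413–420.

[12] S. Zhang, *An Alon–Boppana-type bound for very dense graphs, with applications to max-cut*, arXiv:2507.10037, 2025.
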